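# A Subgradient-Free Proof of Convergence for Proximal-Gradient Stochastic Variational Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Khan, Babanezhad, Lin, Schmidt and Sugiyama gave a convergence bound for proximal-gradient stochastic variational inference that allows general divergences and does not need decreasing step-sizes. We prove this bound, with the same constants and step-size range, by one-variable calculus on the segment joining two consecutive iterates. The proof uses no subdifferential calculus, no property of proximal maps, and no auxiliary lemma. The original statement needs a correction: its factor $1/\beta_R$ should be $1/\beta_R^2$, as in a later version by its authors. The corrected bound implies the printed one when the step-sizes are at most one, and we give a counterexample to the printed one for every constant step-size larger than one.

## 1 Introduction

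Proximal-gradient stochastic variational inference (PG-SVI) was introduced by Khan et al. [1, 2]. It linearizes the difficult part of the variational lower bound and penalizes each move with a divergence suited to the posterior. Its convergence theorem [1, Theorem 1] asks for only one inequality on the divergence, at the solution of each subproblem. In particular, the subproblem may be non-convex.

The theorem builds on the analysis of Ghadimi, Lan and Zhang [3] for Bregman divergences. That analysis extracts a subgradient from the optimality condition of the subproblem. It then controls the noise through a second, noise-free proximal step and the Lipschitz continuity of the proximal map. For the Euclidean distance, Sra [4, Lemma 5] and Nabou, Glineur and Necoara [5, Theorem 1] give shorter arguments that bound the gradient error directly, but they too start from a subgradient optimality condition. More recent analyses of stochastic mirror descent [6] and natural-gradient variational inference [7] prove different guarantees for Bregman geometries.

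In this paper, we prove the theorem without passing to subgradients and back. We compare the new iterate only with points on the segment leading back to the old one. A difference quotient at the end of this segment and an integral along it give the whole one-step estimate.

The devices involved are classical. The segment comparison is used by Ekeland and Temam [8, Chapter II] to derive variational inequalities, and by Tseng and Yun [9, Lemma 1] for quadratic proximal terms. The randomized output is taken from [3]. Absorbing the error by Young's inequality, which accounts for the constant $c$ of [1], is also done in [5]. Our contribution is a short proof from the definitions that covers the full generality of [1].

**Background and notation:** For data $\mathbf y$, latent variables $\mathbf z$, and an approximate posterior $q(\mathbf z|\lambda)$ with parameter $\lambda\in\mathcal S\subseteq\mathbb R^n$, the lower bound is

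$$\underline{\mathcal L}(\lambda):=\mathbb E_{q(\mathbf z|\lambda)}[\log p(\mathbf y,\mathbf z)-\log q(\mathbf z|\lambda)].$$

We write $\underline{\mathcal L}^*$ for its maximum over $\mathcal S$ and $\|\cdot\|$ for the Euclidean norm.

## 2 Convergence of Proximal-Gradient Stochastic Variational Inference

We first recall the setting of [1] and make its implicit conventions explicit. We then state and prove the bound.

**Splitting of the lower bound:** We have $-\underline{\mathcal L}=f+h$ on a convex set $\mathcal S$, where $f$ is differentiable and $h$ is convex. We may take $h$ finite, by removing from $\mathcal S$ any points where $h=+\infty$. We do not need $\mathcal S$ to be closed or $h$ to be lower semicontinuous.

**The algorithm:** Fix $\lambda_0\in\mathcal S$, step-sizes $\beta_k>0$, mini-batch sizes $M_k\ge1$, and a divergence $\mathbb D$. We number the iterations so that the $k$'th one leads from $\lambda_{k-1}$ to $\lambda_k$:

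$$\lambda_k\in\arg\min_{\lambda\in\mathcal S}Q_k(\lambda),\qquad Q_k(\lambda):=\lambda^T\hat g_k+h(\lambda)+\frac1{\beta_k}\mathbb D(\lambda\,\|\,\lambda_{k-1}).\tag{1}$$

Here $\hat g_k$ is the average of $M_k$ gradient estimates $\hat g_k^{(i)}$, drawn independently given the past. As usual, the minimizers are assumed to exist and to be chosen measurably.

**Assumptions:** Let $\mathbb E_k$ denote expectation given everything before iteration $k$, and let $\nabla_1$ be the gradient in the first argument. The assumptions of [1] are as follows, with constants $\sigma,L,\alpha>0$.

- **A1.** $\mathbb E_k[\hat g_k^{(i)}]=\nabla f(\lambda_{k-1})$.
- **A2.** $\mathbb E_k\|\hat g_k^{(i)}-\nabla f(\lambda_{k-1})\|^2\le\sigma^2$.
- **A3.** $\nabla f$ is $L$-Lipschitz on $\mathcal S$.
- **A4.** $(\lambda_k-\lambda_{k-1})^T\nabla_1\mathbb D(\lambda_k\,\|\,\lambda_{k-1})\ge\alpha\|\lambda_k-\lambda_{k-1}\|^2$ for each $k$.

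**Convergence:** Progress is measured by the scaled step $G_k:=(\lambda_{k-1}-\lambda_k)/\beta_k$.

**Theorem 1. (Convergence of PG-SVI)** *Assume A1–A4. Let $c>1/(2\alpha)$ and $\alpha_*:=\alpha-1/(2c)$. Suppose that $0<\beta_k\le2\alpha_*/L$ for $k=1,\dots,K$, with $\beta_k<2\alpha_*/L$ for some $k$. Put $w_k:=\alpha_*\beta_k-L\beta_k^2/2$, and draw $R\in\{1,\dots,K\}$ independently of the run, with probabilities proportional to $w_k$. Then*

$$\mathbb E\|G_R\|^2\le B:=\frac{\underline{\mathcal L}^*-\underline{\mathcal L}(\lambda_0)+\frac12c\sigma^2\sum_{k=1}^K\beta_k/M_k}{\sum_{k=1}^Kw_k},\tag{2}$$

*and consequently*

$$\mathbb E\left[\frac{\|\lambda_R-\lambda_{R-1}\|^2}{\beta_R}\right]\le\Big(\max_k\beta_k\Big)B.\tag{3}$$

The inequality printed in [1] is (3) without the factor $\max_k\beta_k$, once its random factor $1/\beta_R$ is read inside the expectation. It therefore follows from (3) whenever all $\beta_k\le1$. We show below that it is false in general for larger steps. The normalization (2) is the one used in [3], and by Khan et al. in [2, Proposition 3], which is the following special case.

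**Corollary 1. (Constant step-size)** *If $\beta_k=\alpha_*/L$ and $M_k=M$ for all $k$, then*

$$\mathbb E\|G_R\|^2\le\frac{2L}{K\alpha_*^2}\big[\underline{\mathcal L}^*-\underline{\mathcal L}(\lambda_0)\big]+\frac{c\sigma^2}{M\alpha_*}.$$

**Proof of Theorem 1:** Let $\delta_k:=\hat g_k-\nabla f(\lambda_{k-1})$. Fix $k$ and drop it from the notation. Write $x=\lambda_{k-1}$, $y=\lambda_k$, $d=x-y$, and $y_t=y+td\in\mathcal S$ for $0\le t\le1$.

The point $y$ minimizes $Q$, and convexity gives $h(y_t)-h(y)\le t[h(x)-h(y)]$. Hence, for $0<t\le1$,

$$0\le\frac{Q(y_t)-Q(y)}t\le\hat g^Td+h(x)-h(y)+\frac{\mathbb D(y_t\|x)-\mathbb D(y\|x)}{\beta t}.\tag{4}$$

As $t\downarrow0$, the last term tends to $d^T\nabla_1\mathbb D(y\|x)/\beta$, which is at most $-\alpha\|d\|^2/\beta$ by A4. Substituting $h=-\underline{\mathcal L}-f$, we get

$$\frac\alpha\beta\|d\|^2\le\underline{\mathcal L}(y)-\underline{\mathcal L}(x)+\int_0^1\big(\hat g-\nabla f(y_t)\big)^Td\;\mathrm dt.\tag{5}$$

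By A3 the integrand is at most $\delta^Td+L(1-t)\|d\|^2$. Also $\delta^Td\le\frac{c\beta}2\|\delta\|^2+\frac1{2c\beta}\|d\|^2$, because $\|d-c\beta\delta\|^2\ge0$. Since $d=\beta_kG_k$, inequality (5) yields

$$w_k\|G_k\|^2\le\underline{\mathcal L}(\lambda_k)-\underline{\mathcal L}(\lambda_{k-1})+\tfrac12c\beta_k\|\delta_k\|^2.\tag{6}$$

Given the past, $\delta_k$ is an average of $M_k$ independent centered errors (A1), so $\mathbb E\|\delta_k\|^2\le\sigma^2/M_k$ (A2). Sum (6) over $k$, use $\underline{\mathcal L}(\lambda_K)\le\underline{\mathcal L}^*$, and then take expectations:

$$\sum_{k=1}^Kw_k\,\mathbb E\|G_k\|^2\le\underline{\mathcal L}^*-\underline{\mathcal L}(\lambda_0)+\tfrac12c\sigma^2\sum_{k=1}^K\frac{\beta_k}{M_k}.$$

The step-size conditions say that $w_k\ge0$ and $\sum_kw_k>0$. Dividing by this sum gives (2). The left side of (3) equals $\mathbb E[\beta_R\|G_R\|^2]$, so (3) follows. $\square$

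**Proof of Corollary 1:** Substitute $\beta_k=\alpha_*/L$ and $w_k=\alpha_*^2/(2L)$ in (2). $\square$

**Comparison with existing proofs:** Relative to [3], the proof dispenses with the noise-free proximal step, the Lipschitz property of the proximal map, and the cancellation of a cross term in expectation. It looks only at the step that the algorithm actually takes, which is the only place where A4 gives information.

The shortest earlier route known to us is the argument of [4, 5], with A4 in place of the Euclidean identity. We compare with that route, and have not consulted the supplement of [2]. It first invokes a nonsmooth optimality condition to obtain a subgradient of $h$, and then uses the subgradient inequality to eliminate that subgradient again.

In the present generality, the optimality condition for convex problems does not suffice for the first step. For example, the KL divergence between two Bernoulli distributions is a bounded, non-constant function of the first natural parameter, so it is not convex. One needs the rule for a smooth non-convex function plus a convex one. The usual proof of that rule already contains (4), carried out in every feasible direction.

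Using (4) in a single direction removes both the rule and the return from subgradients to function values. The integral in (5) is the one that underlies the usual descent lemma, so that lemma is not quoted either. The saving over [4, 5] thus lies in the intermediate steps and the theory required. The final summation is the same as theirs.

**The power of $\beta_R$:** Take $q(z|\lambda)=\mathcal N(z|\lambda,1)$ with $\mathcal S=\mathbb R$, and a model whose posterior is $\mathcal N(0,1/L)$. With $h\equiv0$ we have $f(\lambda)=L\lambda^2/2+\text{const}$. The KL divergence is $\mathbb D(\lambda\|\lambda')=(\lambda-\lambda')^2/2$, so A4 holds with $\alpha=1$. We use exact gradients, which satisfy A1 and A2 for every $\sigma>0$.

Given $\beta>0$ and $c>1/2$, set

$$K=1,\quad\beta_1=\beta,\quad M_1=2,\quad L=\alpha_*/\beta,\quad\lambda_0=1/L,\quad\sigma=1/c.$$

All hypotheses of Theorem 1 and Corollary 1 hold, and $\lambda_1=\lambda_0-\beta$. Therefore

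$$\|G_1\|^2=1,\qquad\frac{\|\lambda_1-\lambda_0\|^2}{\beta}=\beta,\qquad B=\frac1{\alpha_*^2}+\frac1{2c\alpha_*}.$$

For $c=1$ and $\beta=8$, the inequality printed in [1] reads $8\le5$. Since $B\to1$ as $c\to\infty$, that inequality has a counterexample for every $\beta>1$. The same limit shows that neither (2) nor (3) remains true if its right side is multiplied by a constant smaller than one.

**The set $\mathcal S$:** Convexity of the feasible set is stated in [3] and left implicit in [1]. It cannot simply be omitted. Let $\mathcal S=\{0,1\}$, $f(\lambda)=3\lambda/4$, $h\equiv0$ and $\mathbb D(\lambda\|\lambda')=(\lambda-\lambda')^2/2$. Use exact gradients, with $K=\beta_1=\lambda_0=1$. Then $\lambda_1=0$, and the left sides of (2) and (3) both equal $1$. However, A1–A4 hold with $\alpha=1$ and $L=\sigma=1/c$, and $B\to3/4$ as $c\to\infty$.
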